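# THE EXACT FORM OF DEDIEU'S THEOREM ON APPROXIMATE SOLUTIONS OF INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Dedieu, improved by Li and Ng [SIAM J. Optim., 23 (2013)], certifies that a finite analytic system $f(x)\ge0$, $g(x)=0$ has a solution near a point $x_0$. It uses three numbers computed at $x_0$: the residual $\rho$, a condition number $\delta$, and a bound $\Gamma$ on the higher derivatives. We determine how far this theorem can be improved. For systems on a Hilbert space that have a nonsingular Dedieu matrix and are analytic on a sufficiently large ball, the three numbers guarantee a solution if and only if
$$\rho\le\min\Big\{\frac1{2\delta^2},\ \frac{(\sqrt{1+\delta}-\sqrt\delta)^2}{\Gamma\delta}\Big\}.$$
In this range we compute the worst-case distance to the solution set and give a Newton-type iteration converging to a solution. Outside it there is an unsolvable polynomial system with one unknown and at most two inequalities. The same threshold and distance are exact for matrix inequalities in the Frobenius norm. We also find the worst-case stability radius at a solution and, under a majorant condition, the largest diagonal weight that can replace Dedieu's.

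**Key words.** inequality systems, approximate solution, error bound, point estimate, sharp constant

**AMS subject classifications.** 47J99, 65H10, 90C31

## 1. Introduction

Many feasibility problems have the form
$$F(x)\in K,\tag{1.1}$$
where $F$ maps a ball of a real Hilbert space $X$ into a real Hilbert space $Y$, and $K\subseteq Y$ is a closed convex cone. Write $S$ for the solution set. The error bounds of Hoffman [7] and Robinson [14] control the distance $d(x,S)$ by the residual $d(F(x),K)$, but they take the existence of a solution for granted. A point estimate in the sense of Smale [15] must also prove existence, from data at a single point $x_0$.

Dedieu [3] obtained such an estimate for the analytic system
$$f_i(x)\ge0\quad(1\le i\le l),\qquad g_j(x)=0\quad(1\le j\le m),\tag{1.2}$$
in which we take $l\ge1$ and $m\ge0$. This is (1.1) with $F=(f,g)$ and $K=\mathbb R^l_+\times\{0\}$. His estimate involves the matrix
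$$G:=F'(x_0)F'(x_0)^*+4\operatorname{Diag}(f(x_0)^+,0_m)\tag{1.3}$$
and the numbers
$$\rho:=d(F(x_0),K),\qquad \delta:=\|G^\dagger\|^{1/2},\qquad \Gamma:=\sup_{k\ge2}\Big\|\frac{F^{(k)}(x_0)}{k!}\Big\|^{1/(k-1)}.\tag{1.4}$$
Here $f^+$ is the positive part, $G^\dagger$ is the Moore–Penrose inverse, and the norms in (1.4) are operator norms.

Li and Ng [8] replaced Dedieu's assumption that $G$ is nonsingular by the weaker condition
$$(\mathbb R^l\times\{0\})\cup\{F(x_0)\}\cup\operatorname{im}F^{(k)}(x_0)\subseteq\operatorname{im}G\qquad(k\ge2).\tag{1.5}$$
Assume (1.5), and let $F$ be analytic on the ball about $x_0$ of radius $(2-\sqrt2)/(2+2\Gamma)$. They proved [8, Theorem 2.2] that, for $1<\tau\le1+1/\sqrt2$,
$$\rho<\frac{\tau-1}{\tau(2\tau-1)(1+\Gamma)\,\delta\max\{1,\delta\}}\quad\Longrightarrow\quad d(x_0,S)\le\tau\delta\rho,\tag{1.6}$$
and they allowed some of the inequalities to be strict. The numerical factor in (1.6) can be as large as $3-2\sqrt2$, against Dedieu's $1/8$.

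The abstract theorem from which (1.6) is deduced is shown in [8] to be sharp, but the optimality of (1.6) itself is not settled there. Later work uses the convex process $u\mapsto F'(x_0)u-K$, following Robinson [13], and treats Banach spaces and nonlinear perturbations [9, 10]. Center-Lipschitz derivatives and infinite systems are considered in [16]. To our knowledge, the set of triples $(\rho,\delta,\Gamma)$ that guarantee a solution has not been determined.

We determine it here. With the convention $1/0=+\infty$, put
$$\hat\rho(\delta,\Gamma):=\frac{(\sqrt{1+\delta}-\sqrt\delta)^2}{\Gamma\delta},\qquad \rho^*(\delta,\Gamma):=\min\Big\{\frac1{2\delta^2},\ \hat\rho(\delta,\Gamma)\Big\},\tag{1.7}$$
and, for $\rho\le\hat\rho(\delta,\Gamma)$,
$$r(\rho,\delta,\Gamma):=\frac{2\delta\rho}{1+\alpha+\sqrt{(1-\alpha)^2-4\alpha\delta}},\qquad\alpha:=\Gamma\delta\rho.\tag{1.8}$$
Consider the systems with given data that satisfy (1.5). If $\rho\le\rho^*$ and the radius of analyticity exceeds $r(\rho,\delta,\Gamma)$, then the worst-case value of $d(x_0,S)$ is $r(\rho,\delta,\Gamma)$. If $\rho>\rho^*$, then $S$ can be empty.

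The quantities $\hat\rho$ and $r$ are those that the majorant of Wang and Han [18] gives for equations. Thus the inequalities cost nothing until $\rho$ passes $1/(2\delta^2)$, and beyond that value no estimate survives. The two obstructions in (1.7) do not interact.

The arguments of [3, 8] apply Newton's method to the squared slack map $(x,v)\mapsto(f(x)-v^2,g(x))$; see also [12]. The second derivative of this map has norm at least $2$. Kantorovich's condition, formed from that norm, $\delta$ and $\rho$, therefore fails once $\rho>1/(4\delta^2)$. To go further we use the fact that the residual vanishes in every coordinate with positive slack. This property is lost after one step, but the first step of our iteration gains the factor $2$ needed to continue without it.

Section 2 states the results and gives the extremal examples. Section 3 contains three lemmas. The iteration and the exact threshold are treated in section 4, and matrix inequalities and general weights in section 5.

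## 2. Main results

Let $B(x_0,R)$ denote an open ball, with $0<R\le+\infty$. We use majorants of the kind studied by Wang [17]. Given $\rho,\sigma>0$ and a continuous nondecreasing function $L:[0,R)\to(0,\infty)$, set
$$\omega(t):=t^2\int_0^1(1-s)L(st)\,ds,\qquad \phi(t):=\rho-\sigma t+\omega(t),\tag{2.1}$$
so that $\phi''=L$. Our majorant condition is the following.

**(M)** $F$ is $C^2$ on $B(x_0,R)$, the bound $\|F''(x)\|\le L(\|x-x_0\|)$ holds there, and $\phi$ has a zero in $(0,R)$.

Under (M), let $r^*$ be the smallest zero of $\phi$, and define
$$t_0:=0,\qquad \rho_k:=\phi(t_k),\qquad \sigma_k:=-\phi'(t_k),\qquad t_{k+1}:=t_k+\rho_k/\sigma_k.\tag{2.2}$$

The first theorem allows any number of constraints. Let $T$ be an index set and $Z$ a Hilbert space, and take
$$Y=\ell^2(T)\times Z,\qquad K=\ell^2_+(T)\times\{0\},\qquad F=(f,g).\tag{2.3}$$
For $y\in Y$ we write $y_i$, $i\in T$, for the coordinates of its first component. For $w\in K$ put $D(w)y:=((w_iy_i)_{i\in T},0)$. Starting from $x_0$ and some $w_0\in K$, and with $\mu_k:=\rho_k/\sigma_k^2$, consider the iteration
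$$\begin{gathered}\big(\mu_kF'(x_k)F'(x_k)^*+D(w_k)\big)z_k=w_k-F(x_k),\\ x_{k+1}=x_k+\mu_kF'(x_k)^*z_k,\qquad w_{k+1}=w_k-D(w_k)z_k.\end{gathered}\tag{2.4}$$
If $F(x_k)\in K$, we stop and put $x_j=x_k$ for $j>k$. When $w_0=0$, this is Newton's method with the Moore–Penrose inverse. Scaling the change of a nonnegative variable by its current value is an idea from affine scaling and multiplicative algorithms [4, 6].

**Theorem 2.1.** *In the setting (2.3), assume (M), and let $w_0\in K$ satisfy $\|w_0-F(x_0)\|\le\rho$. Suppose that either*

(a) *$w_0=(f(x_0)^+,0)$ and $\sigma^{-2}F'(x_0)F'(x_0)^*+2\rho^{-1}D(w_0)\succeq I$, or*

(b) *$\sigma^{-2}F'(x_0)F'(x_0)^*+\rho^{-1}D(w_0)\succeq I$.*

*Then (2.4) is well defined, $x_k$ converges to some $x^*\in S$, and*
$$\|x^*-x_k\|\le r^*-t_k\qquad(k\ge0).\tag{2.5}$$
*In particular, $d(x_0,S)\le r^*$.*

Case (a) leads to our main result.

**Theorem 2.2.** *Consider system (1.2), with the notation (1.3), (1.4), (1.7) and (1.8).*

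(i) *Assume (1.5) and $\rho\le\rho^*(\delta,\Gamma)$, and let $F$ be analytic on $B(x_0,R)$ for some $R>r(\rho,\delta,\Gamma)$. Then $S\ne\emptyset$ and*
$$d(x_0,S)\le r(\rho,\delta,\Gamma).\tag{2.6}$$
*If $\rho<\rho^*(\delta,\Gamma)$, this remains true when any of the inequalities in (1.2) are made strict.*

(ii) *Fix $\rho,\delta>0$ and $\Gamma\ge0$. Consider the polynomial systems of at most two inequalities in one unknown that have these data at $x_0=0$, with $G$ nonsingular. If $\rho\le\rho^*(\delta,\Gamma)$, the supremum of $d(x_0,S)$ over these systems is $r(\rho,\delta,\Gamma)$. If $\rho>\rho^*(\delta,\Gamma)$, one of them has no solution.*

Part (ii) rests on two examples. The first is a polynomial version of the usual extremal function; compare [8, Example 2.1].

**Example 2.1.** For even $N\ge2$, consider the inequality $p_N(x)\ge0$, where
$$p_N(x):=-\rho+\frac x\delta-\sum_{k=2}^N\Gamma^{k-1}x^k.$$
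Its data at $0$ are $(\rho,\delta,\Gamma)$. Let $S_N$ be its solution set. If $\Gamma=0$, then $d(0,S_N)=\delta\rho=r(\rho,\delta,0)$.

Let $\Gamma>0$. For $x\le0$ the sum equals $\Gamma x^2(1-(\Gamma x)^{N-1})/(1-\Gamma x)\ge0$, so $p_N(x)<0$. Hence the $S_N$ form a decreasing sequence of compact subsets of $(0,\infty)$, with intersection
$$\Big\{t\in(0,1/\Gamma):\ \rho-\frac t\delta+\frac{\Gamma t^2}{1-\Gamma t}\le0\Big\}.$$
By Lemma 3.3(i) below, this set is empty if $\rho>\hat\rho$, and otherwise its least element is $r(\rho,\delta,\Gamma)$. By compactness, $S_N$ is empty for large $N$ in the first case, and $d(0,S_N)\to r(\rho,\delta,\Gamma)$ in the second.

**Example 2.2.** Put $\sigma=1/\delta$ and suppose that $\rho>\sigma^2/2$. Choose $\beta\in(\sigma^2/2,\rho)$, define $a>\sigma$ by $a^2=\sigma^2(4\beta-\sigma^2)/(4\beta-2\sigma^2)$, and let
$$f_1(x):=\beta-ax-\Gamma x^2,\qquad f_2(x):=ax-\rho.$$
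Since $f_1+f_2\le\beta-\rho<0$, the system $f\ge0$ has no solution. At $x_0=0$,
$$G-\sigma^2I=\begin{pmatrix}a^2+4\beta-\sigma^2&-a^2\\-a^2&a^2-\sigma^2\end{pmatrix}.$$
The diagonal entries are positive, and the determinant is $a^2(4\beta-2\sigma^2)-\sigma^2(4\beta-\sigma^2)=0$. So the least eigenvalue of $G$ is $\sigma^2$, and the data are exactly $(\rho,\delta,\Gamma)$.

**Remark 2.1.** Let $\tau>1$. Evaluating the majorant (3.4) at $t=\tau\delta\rho$ shows that $\rho<\rho^*$ and $r\le\tau\delta\rho$ whenever
$$\rho<\min\Big\{\frac1{2\delta^2},\ \frac{\tau-1}{\tau\Gamma\delta(\tau\delta+\tau-1)}\Big\}.$$
The hypothesis of (1.6) implies this, because $\tau\delta+\tau-1\le(2\tau-1)\max\{1,\delta\}$ and $3-2\sqrt2<1/2$. It also gives $\tau\delta\rho<(2-\sqrt2)/(2+2\Gamma)$. Thus Theorem 2.2 contains (1.6).

For $\Gamma=0$, the ratio of $\rho^*$ to the largest threshold in (1.6) is $(\tfrac32+\sqrt2)\max\{1,1/\delta\}$, which is unbounded. For $\delta=1$ the ratio tends to $1$ as $\Gamma\to\infty$. So the constant $3-2\sqrt2$ is optimal for a condition of the form (1.6), although the form itself is not.

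**Remark 2.2.** When $\rho,\Gamma>0$, the iteration (2.4), run in $Y=\operatorname{im}G$, produces a solution of (1.2) within the distance (2.6). If $\rho<\hat\rho$, then $r^*$ is a simple zero of $\phi$, and (2.5) gives R-quadratic convergence, even for $\rho=1/(2\delta^2)$. When $\Gamma=0$, one step suffices.

Next let $f$ take values in the space $\mathbb S^l$ of real symmetric matrices with the Frobenius norm, let $g$ take values in $\mathbb R^m$, and consider
$$f(x)\succeq0,\qquad g(x)=0.\tag{2.7}$$
Let $V$ be the positive semidefinite square root of the positive part $f(x_0)^+$, and put $\Lambda U:=VU+UV$. The symmetric squared slack reformulation [5, 11] suggests the following analogue of (1.3):
$$G(U,\eta):=F'(x_0)F'(x_0)^*(U,\eta)+(\Lambda^2U,0).\tag{2.8}$$

**Theorem 2.3.** *For system (2.7), let $G$ in (2.8) be nonsingular, and define $\rho,\delta,\Gamma$ by (1.4) with $K=\mathbb S^l_+\times\{0\}$. If $\rho\le\rho^*(\delta,\Gamma)$ and $F$ is analytic on $B(x_0,R)$ with $R>r(\rho,\delta,\Gamma)$, then $S\neq\emptyset$ and (2.6) holds. Neither $\rho^*$ nor $r$ can be improved, even for polynomial systems with $l\le2$ and $m=0$.*

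One may also try to improve the matrix (1.3) itself. Call a function $\psi:(0,\infty)\to[0,\infty)$ *admissible* if (1.2) is solvable whenever (M) holds with $\rho=d(F(x_0),K)>0$ and
$$\sigma^{-2}F'(x_0)F'(x_0)^*+\operatorname{Diag}(\psi_1,\dots,\psi_l,0_m)\succeq I.\tag{2.9}$$
Here $\psi_i:=\psi(f_i(x_0)/\rho)$ if $f_i(x_0)>0$, and $\psi_i:=0$ otherwise. By Theorem 2.1(a), $\psi(u)=2u$ is admissible. Define
$$\psi^*(u):=\min\Big\{\frac1{1+c}+\frac us:\ s,c>0,\ s^2+c^2=1,\ us\le c\Big\}.\tag{2.10}$$

**Theorem 2.4.** *A function $\psi$ is admissible if and only if $\psi\le\psi^*$. In that case the hypotheses in the definition of admissibility give $d(x_0,S)\le r^*$.*

**Remark 2.3.** The $s$-derivative of the expression in (2.10) has the sign of $s^3/(c(1+c)^2)-u$, which increases with $s$. At the endpoint $us=c$ this is nonpositive exactly when $c\ge1/2$. Hence $\psi^*(u)=1+u^2$ for $u\ge1/\sqrt3$. In particular $\psi^*(1)=2$, so the factor $2$ in Theorem 2.1(a) is best possible.

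The four theorems above are proved in sections 4 and 5. We close this section with a counterpart of the stability result [8, Theorem 2.4] that does not need the assumption $K\subseteq\operatorname{im}F'(x_0)$.

**Theorem 2.5.** *Let $x_0$ solve (1.2), and assume (1.5). Let $v\in\operatorname{im}G$ satisfy*
$$\|v\|\le\min\Big\{\frac1{4\delta^2},\ \hat\rho(\delta,\Gamma)\Big\},\tag{2.11}$$
*and let $F$ be analytic on $B(x_0,R)$ with $R>r(\|v\|,\delta,\Gamma)$. Then the solution set $S(v)$ of $F(x)-v\in K$ is nonempty, and $d(x_0,S(v))\le r(\|v\|,\delta,\Gamma)$. For each $\delta>0$ and $\Gamma\ge0$, both (2.11) and this estimate are best possible.*

*Proof.* We may assume $v\ne0$. By Lemma 3.3, the map $F-v$ satisfies (M) in $Y=\operatorname{im}G$ with $\rho=\|v\|$ and $\sigma=1/\delta$; for $\Gamma=0$, see the comment after that lemma. Take $w_0=F(x_0)$. Since $\rho^{-1}\ge4\delta^2$, the operator in Theorem 2.1(b) dominates $\delta^2G\succeq I$. That theorem gives the estimate.

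The inequality $1/(4\delta^2)-\Gamma x^2\ge0$ holds at $0$, with data $\delta$ and $\Gamma$, and becomes unsolvable for $v>1/(4\delta^2)$. The remaining optimality claims follow by perturbing $p_N+\rho\ge0$, from Example 2.1, with $v=\rho$. ∎

## 3. Notation and auxiliary lemmas

We write $\Pi_K$ for the metric projection onto $K$, and $K^*:=\{y:\langle y,w\rangle\ge0\ \text{for all } w\in K\}$. With the notation (2.2), let $h_k:=t_{k+1}-t_k$.

**Lemma 3.1.** *If $\phi$ has a zero in $(0,R)$, then $\rho_k,\sigma_k>0$ for all $k$, and $t_k\uparrow r^*$. Moreover,*
$$\sigma_k-\sigma_{k+1}=h_k\int_0^1L(t_k+sh_k)\,ds,\qquad \rho_{k+1}=h_k^2\int_0^1(1-s)L(t_k+sh_k)\,ds,\tag{3.1}$$
$$\sqrt{\rho_{k+1}/\rho_k}\le\min\{\tfrac12,\ \sigma_{k+1}/\sigma_k\}.\tag{3.2}$$

*Proof.* The function $\phi$ is strictly convex, and $\phi>0>\phi'$ on $[0,r^*)$. So the Newton iterates stay below $r^*$ and increase to it. The identities (3.1) are Taylor's formula.

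For $t<r^*$, the monotonicity of $L$ gives
$$0=\phi(r^*)\ge\phi(t)+\phi'(t)(r^*-t)+\tfrac12L(t)(r^*-t)^2.$$
The discriminant of this quadratic is therefore nonnegative, that is, $\phi'^2\ge2\phi\phi''$. This says that $\sqrt\phi$ is concave on $[0,r^*)$. Its tangent at $t_k$ takes the value $\frac12\sqrt{\rho_k}$ at $t_{k+1}$, so $\sqrt{\rho_{k+1}}\le\frac12\sqrt{\rho_k}$. Its derivative is nonincreasing, so $\sigma_k/\sqrt{\rho_k}\le\sigma_{k+1}/\sqrt{\rho_{k+1}}$. ∎

The next lemma is the source of the factor $2$. Its conclusion is the same under both hypotheses.

**Lemma 3.2.** *In the setting (2.3), let $A:X\to Y$ be bounded and linear, let $w\in K$, and let $n\in Y$ satisfy $\|n\|\le1$. Write $D=D(w)$, and suppose that either*

(a) *$AA^*+2D\succeq I$ and $Dn=0$, or*

(b) *$AA^*+D\succeq I$.*

*Put $z:=(AA^*+D)^{-1}n$ and $\xi:=\|A^*z\|$. Then $\xi\le1$, $w-Dz\in K$, and*
$$\sum_{i\in T}w_i(1-z_i)y_i^2\ge a(\xi-a)\qquad\text{whenever }\|y\|=1\text{ and }a\ge\|A^*y\|.\tag{3.3}$$

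*Proof.* In both cases $AA^*+D\succeq\frac12I$, so $z$ exists and
$$\xi^2+\langle z,Dz\rangle=\langle z,n\rangle.$$

Assume (a). Then $\|z\|^2\le\xi^2+2\langle z,Dz\rangle=2\langle z,n\rangle-\xi^2$, whence
$$\|z-n\|^2+\xi^2\le\|n\|^2\le1.$$
Thus $\xi\le1$. Put $\eta:=\sqrt{1-\xi^2}$. If $w_i>0$, then $n_i=0$, so $z_i\le\eta\le1$. This gives $w-Dz\in K$. Also $2\langle y,Dy\rangle\ge1-a^2$, and therefore
$$\sum_iw_i(1-z_i)y_i^2-a(\xi-a)\ge\tfrac12(1-\eta)(1-a^2)-a(\xi-a)=\tfrac12\big(\sqrt{1-\eta}-a\sqrt{1+\eta}\big)^2\ge0.$$

Assume (b). Then $\|z\|^2\le\xi^2+\langle z,Dz\rangle\le\|z\|$. Hence $\|z\|\le1$ and $\xi^2+\langle z,Dz\rangle\le1$, which gives the first two claims. Note that $a^2+\langle y,Dy\rangle\ge1$ and $|y_i|\le1$. By the Cauchy–Schwarz inequality,
$$a\xi+\sum_iw_iz_iy_i^2\le\Big(a^2+\sum_iw_iy_i^4\Big)^{1/2}\Big(\xi^2+\sum_iw_iz_i^2\Big)^{1/2}\le a^2+\langle y,Dy\rangle.$$
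This is (3.3). ∎

**Lemma 3.3.** *Let $\rho,\delta,\Gamma>0$, $\sigma=1/\delta$ and $L(t)=2\Gamma(1-\Gamma t)^{-3}$, so that*
$$\phi(t)=\rho-\frac t\delta+\frac{\Gamma t^2}{1-\Gamma t}\qquad(0\le t<1/\Gamma).\tag{3.4}$$

(i) *$\phi$ has a zero if and only if $\rho\le\hat\rho(\delta,\Gamma)$. In that case $r^*=r(\rho,\delta,\Gamma)$.*

(ii) *Let $F$ be analytic on $B(x_0,R)$ with $\|F^{(k)}(x_0)\|\le k!\,\Gamma^{k-1}$ for $k\ge2$. Then $\|F''(x)\|\le L(\|x-x_0\|)$ on $B(x_0,\min\{R,1/\Gamma\})$.*

(iii) *If, in (ii), $F$ comes from (1.2) and satisfies (1.5), then $\operatorname{im}G=\mathbb R^l\times Z$ for a subspace $Z\subseteq\mathbb R^m$. The map $F$ sends the latter ball into $\operatorname{im}G$, and $G\succeq\|G^\dagger\|^{-1}I$ on $\operatorname{im}G$.*

*Proof.* With $u=1-\Gamma t$ we have $\phi(t)=\rho-\Gamma^{-1}\big(\sigma+2-(1+\sigma)u-1/u\big)$. The minimum is $\rho-\Gamma^{-1}(\sqrt{1+\sigma}-1)^2=\rho-\hat\rho$. The zeros of $\phi$ are the roots in $(0,1/\Gamma)$ of $\Gamma(1+\delta)t^2-(1+\alpha)t+\delta\rho$, and the smaller root is (1.8). This proves (i).

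On the ball in (ii), $F$ is the sum of its Taylor series at $x_0$. Since $\sum_{k\ge2}k(k-1)\Gamma^{k-1}t^{k-2}=L(t)$, we get (ii).

For (iii), the form of $\operatorname{im}G$ follows from (1.5). Since $\ker G\subseteq\ker F'(x_0)^*$, we have $\operatorname{im}F'(x_0)\subseteq\operatorname{im}G$. Hence every term of the Taylor series lies in $\operatorname{im}G$. Finally, $\|G^\dagger\|^{-1}$ is the least positive eigenvalue of $G$. ∎

Lemma 3.3 needs only an upper bound for the number $\Gamma$ in (1.4). The distance estimates for $\Gamma=0$ therefore follow by using a small positive bound and letting it tend to $0$. In proving them we shall assume $\Gamma>0$.

## 4. Proofs of the main results

*Proof of Theorem 2.1.* Write $J_k:=F'(x_k)$ and $\kappa_0:=1$. We show by induction that, for each $k\ge1$ with $x_0,\dots,x_k\notin S$, there is $\kappa_k\in(0,1]$ such that
$$\|x_k-x_0\|\le t_k,\qquad w_k\in K,\qquad\|w_k-F(x_k)\|\le\kappa_k^2\rho_k,\tag{4.1}$$
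$$\sigma_k^{-2}J_kJ_k^*+\rho_k^{-1}D(w_k)\succeq\kappa_k^2I.\tag{4.2}$$
For $k=0$ we have (4.1), together with either (4.2) or hypothesis (a).

Suppose that stage $k\ge0$ has been reached and $x_k\notin S$. Apply Lemma 3.2 to
$$A=\frac{J_k}{\kappa_k\sigma_k},\qquad w=\frac{w_k}{\kappa_k^2\rho_k},\qquad n=\frac{w_k-F(x_k)}{\kappa_k^2\rho_k}.$$
If $k=0$ and hypothesis (a) holds, then $n_i=0$ whenever $w_i>0$, so case (a) of the lemma applies. Otherwise case (b) applies, by (4.2).

The equation defining $z$ in the lemma is a multiple of the linear equation in (2.4). So $z_k=z$ is well defined and $w_{k+1}\in K$. Put $\kappa_{k+1}:=\kappa_k\xi\le1$. Then
$$\|x_{k+1}-x_k\|=\mu_k\kappa_k\sigma_k\xi=\kappa_{k+1}h_k\le t_{k+1}-t_k,\tag{4.3}$$
and (2.4) gives $F(x_k)+J_k(x_{k+1}-x_k)=w_{k+1}$.

For $0\le s\le1$, the point $x_k+s(x_{k+1}-x_k)$ lies within $t_k+sh_k$ of $x_0$. Taylor's formula, (M) and (3.1) therefore yield
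$$\|w_{k+1}-F(x_{k+1})\|\le\kappa_{k+1}^2\rho_{k+1},\qquad\|J_{k+1}-J_k\|\le\kappa_{k+1}(\sigma_k-\sigma_{k+1}).\tag{4.4}$$
Thus (4.1) holds at $k+1$. If $\xi=0$, then $x_{k+1}\in S$ by (4.4), and the iteration stops. Assume $\xi>0$.

To prove (4.2) at $k+1$, fix a unit vector $y\in Y$ and put
$$q:=\frac{\sigma_{k+1}}{\sigma_k},\qquad c:=\sqrt{\frac{\rho_{k+1}}{\rho_k}},\qquad e:=1-\frac{\|A^*y\|}\xi.$$
By (3.2), $c\le\min\{q,\frac12\}$. We must show that $E_1^2+E_2\ge1$, where
$$E_1:=\frac{\|J_{k+1}^*y\|}{\kappa_{k+1}\sigma_{k+1}},\qquad E_2:=\frac{\langle y,D(w_{k+1})y\rangle}{\kappa_{k+1}^2\rho_{k+1}}=\frac1{\xi^2c^2}\sum_iw_i(1-z_i)y_i^2\ge0.$$
In the last sum, $w_i$ and $z_i$ are the coordinates of the vectors $w$ and $z$ above. The second estimate in (4.4) gives
$$E_1\ge\frac{\|A^*y\|/\xi-(1-q)}q=1-\frac eq.$$
If $e\le0$, we are done. Otherwise let $\varepsilon:=\min\{e,c\}$. Since $c\le q$ and $E_1\ge0$, we have $E_1\ge1-\varepsilon/c\ge0$. The number $a:=\xi(1-\varepsilon)$ is at least $\|A^*y\|$, so (3.3) gives $E_2\ge\varepsilon(1-\varepsilon)/c^2$. Hence
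$$E_1^2+E_2\ge\Big(1-\frac\varepsilon c\Big)^2+\frac{\varepsilon(1-\varepsilon)}{c^2}=1+\frac{\varepsilon(1-2c)}{c^2}\ge1.$$
This completes the induction.

By (4.3), the sequence $x_k$ converges to a point $x^*$ satisfying (2.5). If the iteration stops, then $x^*\in S$. If not, then $d(F(x_k),K)\le\rho_k\to0$ by (4.1). Since $r^*<R$ and $K$ is closed, again $x^*\in S$. ∎

*Proof of Theorem 2.2.* For (2.6) we may assume $\rho>0$. By Lemma 3.3, after shrinking $R$ if necessary, $F$ maps into $Y:=\operatorname{im}G=\mathbb R^l\times Z$ and satisfies (M) with $\sigma=1/\delta$ and $r^*=r(\rho,\delta,\Gamma)$. Let $w_0=(f(x_0)^+,0)$, so that $\|w_0-F(x_0)\|=\rho$. Since $2/\rho\ge4\delta^2$, we have on $Y$
$$\delta^2F'(x_0)F'(x_0)^*+2\rho^{-1}D(w_0)\succeq\delta^2G\succeq I.$$
Theorem 2.1(a) gives (2.6).

Now let $0\le\rho<\rho^*$. For small $\varepsilon>0$, replace every $f_i$ by $f_i-\varepsilon$. The new map still takes values in $Y$ and has the same $\Gamma$. Its matrix (1.3) vanishes on $Y^\perp$ and tends to $G$, so it is invertible on $Y$ for small $\varepsilon$. Thus (1.5) persists, and the new data satisfy $\rho_\varepsilon\to\rho$ and $\delta_\varepsilon\to\delta$. For small $\varepsilon$, estimate (2.6) applies and shows that the set $\{f>0,\ g=0\}$ is within $r(\rho_\varepsilon,\delta_\varepsilon,\Gamma)$ of $x_0$. Letting $\varepsilon\to0$ proves (i).

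Part (ii) follows from (i) and Examples 2.1 and 2.2. ∎

## 5. Proofs of Theorems 2.3 and 2.4

In this section $Y$ is finite dimensional, and existence comes from Brouwer's theorem instead of an iteration. The fixed point argument is of the Gale–Nikaido–Debreu type [2]. For earlier links between Kantorovich's theorem and topological existence theorems, see [1].

**Lemma 5.1.** *Let $K$ be a closed convex cone in a Euclidean space $Y$, assume (M), and write $J=F'(x_0)$. For unit vectors $y$ put $\theta(y):=\min\{1,\|J^*y\|/\sigma\}$. If*
$$\langle y,F(x_0)\rangle\ge-\rho\,\theta(y)^2\qquad\text{for every unit }y\in K^*,\tag{5.1}$$
*then $S\ne\emptyset$ and $d(x_0,S)\le r^*$.*

*Proof.* For a unit vector $y\in K^*$, let $\theta=\theta(y)$ and
$$x(y):=x_0+\frac{r^*J^*y}{\max\{\sigma,\|J^*y\|\}}.$$
Then $\|x(y)-x_0\|=\theta r^*$ and $\langle J^*y,x(y)-x_0\rangle\ge\sigma r^*\theta^2$. By (2.1), $\omega(\theta r^*)\le\theta^2\omega(r^*)$. Taylor's formula and (5.1) give
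$$\langle y,F(x(y))\rangle\ge\theta^2\big(-\rho+\sigma r^*-\omega(r^*)\big)=0.\tag{5.2}$$

Suppose that $S$ misses the compact convex set $C:=\{x_0+u:u\in\operatorname{im}J^*,\ \|u\|\le r^*\}$. For $x\in C$ put
$$y(x):=\frac{\Pi_KF(x)-F(x)}{d(F(x),K)}.$$
This is a unit vector of $K^*$, continuous in $x$, and $\langle y(x),F(x)\rangle=-d(F(x),K)<0$. By Brouwer's theorem, $x\mapsto x(y(x))$ has a fixed point in $C$. This contradicts (5.2). ∎

**Lemma 5.2.** *Let $U,V\in\mathbb S^l_+$, let $P$ be the orthogonal projection onto $\operatorname{im}V$, and let $Q=I-P$. Suppose that, in the Frobenius norm,*
$$c\ge\|QUQ\|,\qquad\|PUP\|^2+2\|PUQ\|^2+c^2\le1.$$
*Then $c\,\|VU+UV\|^2\le2\operatorname{tr}(V^2U)$.*

*Proof.* We have $\operatorname{tr}(VUVU)=\operatorname{tr}((VUP)^2)\le\|VUP\|^2=\operatorname{tr}(V^2UPU)$. With $E:=\sqrt2P+Q$, so that $E^2=I+P$, this gives
$$\|VU+UV\|^2=2\operatorname{tr}(V^2U^2)+2\operatorname{tr}(VUVU)\le2\operatorname{tr}(V^2UE^2U).$$
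Let $\lambda$ be the largest eigenvalue of $EUE$. It is also the largest eigenvalue of $U^{1/2}E^2U^{1/2}$, so $UE^2U\preceq\lambda U$. It remains to show that $c\lambda\le1$.

Write a unit eigenvector of $EUE$ for $\lambda$ as $b_1e_1+b_2e_2$, where $b_1^2+b_2^2=1$ and the vectors $e_1\in\operatorname{im}P$, $e_2\in\operatorname{im}Q$ have norm at most $1$. Put $u_{jk}:=\langle e_j,Ue_k\rangle$. Then $u_{22}\le c$ and $u_{11}^2+2u_{12}^2+c^2\le1$. Computing the largest eigenvalue of a $2\times2$ matrix, we get
$$\lambda\le2u_{11}b_1^2+2\sqrt2\,u_{12}b_1b_2+cb_2^2\le u_{11}+\frac{c+s}2,\qquad s:=\sqrt{(2u_{11}-c)^2+8u_{12}^2}.$$
Since $2cs\le c^2+s^2$,
$$c\lambda\le cu_{11}+\frac{c^2}2+\frac{c^2+s^2}4=u_{11}^2+2u_{12}^2+c^2\le1.\qquad∎$$

*Proof of Theorem 2.3.* We may assume $\rho>0$. By Lemma 3.3, (M) holds with $\sigma=1/\delta$ and $r^*=r(\rho,\delta,\Gamma)$, so it suffices to verify (5.1).

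Let $y=(U,\eta)$ be a unit vector in $K^*=\mathbb S^l_+\times\mathbb R^m$, and let $\theta=\theta(y)$. Put $c:=(\|QUQ\|^2+\|\eta\|^2)^{1/2}\le1$, with $Q$ as in Lemma 5.2. The hypotheses of that lemma hold. From $G\succeq\sigma^2I$ and $\sigma^2\ge2\rho$ we obtain
$$\|VU+UV\|^2\ge\sigma^2(1-\theta^2)\ge2\rho(1-\theta^2).$$
Now $f(x_0)=V^2-f(x_0)^-$ and $f(x_0)^-=Qf(x_0)^-Q$. The Cauchy–Schwarz inequality and Lemma 5.2 give
$$\langle y,F(x_0)\rangle\ge\operatorname{tr}(V^2U)-c\rho\ge c\rho(1-\theta^2)-c\rho\ge-\rho\theta^2.$$
This is (5.1).

Example 2.1, with $l=1$, shows that $r$ cannot be lowered and that $\rho\le\hat\rho$ is needed. For $\rho>\sigma^2/2$, take $f_1,f_2,\beta$ from Example 2.2 and set
$$f(x_1,x_2):=\begin{pmatrix}f_1(x_1)&\sigma x_2/\sqrt2\\ \sigma x_2/\sqrt2&f_2(x_1)\end{pmatrix}.$$
At the origin, the operator (2.8) acts on diagonal matrices as the matrix $G$ of that example, and on off-diagonal matrices as multiplication by $\sigma^2+\beta$. So the data are $(\rho,\delta,\Gamma)$. The trace of $f$ is negative everywhere, so $S=\emptyset$. ∎

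*Proof of Theorem 2.4.* Suppose first that $\psi\le\psi^*$ and that (M) and (2.9) hold. We verify (5.1). Let $y\in K^*$ be a unit vector. All sums below run over the indices with $u_i:=f_i(x_0)/\rho>0$. Put $c:=(1-\sum y_i^2)^{1/2}$. The vector $\Pi_KF(x_0)-F(x_0)$ has norm $\rho$ and vanishes at these indices, so
$$\langle y,F(x_0)\rangle\ge-\rho\Delta,\qquad\Delta:=c-\sum u_iy_i\le1.$$
We need $\Delta\le\|F'(x_0)^*y\|^2/\sigma^2$, and may assume $\Delta>0$. Then $u_iy_i<c\le c_i:=\sqrt{1-y_i^2}$. When $y_i>0$, the pair $(y_i,c_i)$ is allowed in (2.10). Hence, for every index in the sums,
$$\psi(u_i)y_i^2\le\frac{y_i^2}{1+c_i}+u_iy_i\le\frac{y_i^2}{1+c}+u_iy_i.$$
Summing gives $\sum\psi(u_i)y_i^2\le1-\Delta$. By (2.9), $\|F'(x_0)^*y\|^2/\sigma^2\ge\Delta$. Lemma 5.1 now gives $d(x_0,S)\le r^*$.

Conversely, suppose that $\psi(u)>\psi^*(u)$ for some $u>0$. By continuity there are $s,c>0$ with
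$$s^2+c^2=1,\qquad us<c,\qquad\psi(u)s^2>1-c+us.$$
Choose $\theta>0$ with $1-\psi(u)s^2<\theta^2<c-us$. Let $y=(s,c)$ and $y'=(c,-s)$, and define $F:\mathbb R^2\to\mathbb R^2$ by
$$F(x):=(u,-1)+\big(\theta x_1-\tfrac14x_1^2\big)y+Mx_2\,y'.$$
For the system $F\ge0$, condition (M) holds at the origin with $\rho=\sigma=1$, $L\equiv\frac12$ and $R=\infty$, because $\phi(t)=(1-t/2)^2$.

Write $F'(0)F'(0)^*+\operatorname{Diag}(\psi(u),0)-I$ in the basis $y,y'$. Its first diagonal entry is $\theta^2+\psi(u)s^2-1>0$, its second is at least $M^2-1$, and its off-diagonal entry does not depend on $M$. So (2.9) holds for large $M$. However,
$$\langle y,F(x)\rangle\le us-c+\theta^2<0\qquad\text{for all }x,$$
and $y$ has positive coordinates. The system has no solution, so $\psi$ is not admissible. ∎
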